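# Certified Accuracy of Active Subspaces Computed with Sequential Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a continuously differentiable function $f$ of $m$ random parameters and a bound $L$ on its gradient, the task is to find, with failure probability $\delta$, a subspace whose angle with the $k$-dimensional active subspace has sine at most $\tau$. The bound of Holodnak, Ipsen and Smith calls for order $\tau^{-2}$ gradient samples. It also requires the eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ of the matrix that defines the subspace. We assume $\lambda_k>\lambda_{k+1}$ and count only evaluations of $f$ and its gradient.

We present a sequential algorithm that needs no information about eigenvalues. With a Gaussian kernel it stops, for each fixed $f$ and with probability at least $1-\delta$, after $o(\tau^{-2})$ samples. If the gradient lies in the reproducing kernel space, the number is $O(\tau^{-1})$, with no explicit dependence on $m$. We also prove a lower bound for $\delta<1/4$ and $\tau\to0$. Any method that is reliable for all functions with gradient bound $L$ needs, on every single $f$, at least
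$$(1-o(1))\,\frac{L^2-(\lambda_1+\dots+\lambda_m)}{2(\lambda_k-\lambda_{k+1})\,\tau}\,\ln\frac1{2\delta}$$
evaluations on average. A second reliable algorithm, which also uses function values, attains this number with $\delta$ in place of $2\delta$. It does so for Gaussian parameters when $f$ has $m+2$ bounded continuous derivatives and $\sup\|\nabla f\|_2<L$.

**Key words.** active subspaces, stopping rules, control variates, concentration inequalities, lower bounds

**AMS subject classification.** 15A18, 15A42, 62L12, 65C05, 65F15, 65Y20

## 1. Introduction.

A function $f:\mathbb R^m\to\mathbb R$ with many parameters is easier to approximate once the directions in which it changes most are known. For parameters with density $\rho$, these directions span an *active subspace* [5], which is a dominant eigenspace of
$$E\equiv\int_{\mathbb R^m}\nabla f(\mathbf x)\,\nabla f(\mathbf x)^T\rho(\mathbf x)\,d\mathbf x .$$
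A single gradient can cost the solution of a differential equation, so one wants to know how many gradients are needed for a prescribed accuracy.

Holodnak, Ipsen and Smith [11, Theorem 3.1], [12] answer this question for the plain Monte Carlo approximation of $E$. Their sampling amount grows with the inverse square of the tolerance. They also point out that it involves the unknown eigenvalues of $E$.

The inverse square is a property of plain Monte Carlo, so a sharper analysis cannot remove it. We therefore keep the assumptions and the samples, and change how the samples are combined and when the sampling ends.

### 1.1. Our contributions.

There are three main results. Each assumes a known gradient bound $L$ and an eigenvalue gap, and measures cost by the number of evaluations.

1. A non-asymptotic bound (Theorem 3.1) on the number of samples drawn by an algorithm with a computable stopping rule.
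   For a tolerance $\tau$ and a Gaussian kernel, the bound is $o(\tau^{-2})$ for every $f$, though not uniformly in $f$. It is $O(\tau^{-1})$ if $\nabla f$ lies in the kernel space. It does not depend explicitly on $m$.
2. A lower bound (Theorem 4.1) for each individual $f$.
   It applies to all reliable methods, including those that choose points adaptively and use function values. It has order $\tau^{-1}$ unless $\|\nabla f\|_2\equiv L$.
3. The leading constant of the optimal cost as $\tau\to0$ (Theorem 4.2), up to replacing $\delta$ by $2\delta$.
   This requires a regular density, a sufficiently smooth $f$, and $\sup\|\nabla f\|_2<L$.

### 1.2. Outline.

Section 2 reviews earlier work. Section 3 contains the sequential algorithm and its sample bound, and Section 4 the lower bound and the matching constant. Section 5 discusses limitations. The proofs are in Appendices A and B.

### 1.3. Assumptions and notation.

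For real symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semi-definite, and $|P|\equiv(P^2)^{1/2}$. Eigenvalues are in decreasing order. The *dominant subspace* is the one associated with the $k$ largest eigenvalues. For a vector field $\mathbf s$, we write $\|\mathbf s\|_\rho^2\equiv\int\|\mathbf s\|_2^2\,\rho\,d\mathbf x$.

**Assumptions 1.1.** *The density $\rho$ is positive and bounded on $\mathbb R^m$. The function $f$ is continuously differentiable, with $\|\nabla f(\mathbf x)\|_2\le L$ for all $\mathbf x$. For a given $1\le k<m$, the eigenvalues $\lambda_i$ of $E$ have a gap $\gamma\equiv\lambda_k-\lambda_{k+1}>0$.*

These are the hypotheses on $f$ and $\rho$ in [11, Theorem 3.1]. The active subspace is the dominant subspace of $E$, and $\theta$ denotes its largest principal angle with a computed $k$-dimensional subspace.

A *method* is given $\rho$, $L$, $k$, $\tau$ and $\delta$. It evaluates $f$ and $\nabla f$ at successive points, which may be random and may depend on earlier results. It may then stop and return a $k$-dimensional subspace. Its cost $N$ is the number of points, with $N=\infty$ if it does not stop. All other work, including integration of known functions against $\rho$, is treated as exact and free.

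**Definition 1.2.** *A method is* reliable *if, for every $f$ that satisfies Assumptions 1.1 with the given $\rho$, $L$ and $k$, the probability that it stops with $\sin\theta>\tau$ is at most $\delta$.*

## 2. Review of sample bounds for active subspaces.

We review bounds for plain Monte Carlo (Section 2.1), and then the ideas on which our algorithms build (Section 2.2).

### 2.1. Plain Monte Carlo.

Plain Monte Carlo draws $\mathbf x_1,\dots,\mathbf x_n$ independently from $\rho$ and returns the dominant subspace of $\frac1n\sum_t\nabla f(\mathbf x_t)\nabla f(\mathbf x_t)^T$. The sample bound of Constantine and Gleich [6] contains a factor $\ln(2m)$. The following result removes it. We have rewritten it in terms of $\tau=4\lambda_1\epsilon/\gamma$, where $\epsilon$ is the accuracy parameter of [11].

**Theorem 2.1** (Theorem 3.1 in [11]). *Let Assumptions 1.1 hold, and $0<\tau,\delta<1$. If*
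$$n\ge\frac{128}{3}\,\frac{L^2\lambda_1}{\gamma^2\tau^2}\,\ln\left(\frac4\delta\,\frac{\operatorname{trace}(E)}{\lambda_1}\right),$$
*then plain Monte Carlo achieves $\sin\theta\le\tau$ with probability at least $1-\delta$.*

Relative perturbation theory improves the dependence on the eigenvalues, see Jirak and Wahl [13]. It cannot improve the dependence on $\tau$, because $\sqrt n\,\theta$ converges in distribution to the norm of a Gaussian matrix [9, Theorem 1]. This matrix is nonzero unless almost every gradient lies in the active subspace or in its orthogonal complement.

### 2.2. Control variates and certificates.

Subtracting an approximation from the integrand is a classical way to beat the Monte Carlo rate [2, 14]. Oates, Girolami and Chopin [20] use kernel approximations for this purpose.

For active subspaces, the closest result is that of Lam, Zahm, Marzouk and Willcox [15, Proposition 4.1]. They subtract the outer product of a given low-fidelity gradient, and our estimator has the same form. Their bound requires a uniform error bound for the low-fidelity gradient. For a fixed inexact model it remains quadratic in the inverse tolerance. Wycoff, Binois and Wild [25] estimate $E$ sequentially from a Gaussian process model.

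Stopping rules with optimal cost for scalar means are due to Dagum, Karp, Luby and Ross [7]. Data-dependent confidence bounds exist for matrix means [17, 24] and for streaming computation of a leading eigenvector [3]. The cost of certifying an answer for an individual function has been studied in Lipschitz optimization [1, 26], and Section 4 adopts that point of view.

## 3. A tighter bound on the number of samples.

Algorithm 1 learns a surrogate $\mathbf s_n$ for the gradient while it samples. It integrates the surrogate exactly and applies Monte Carlo only to the remainder. The observed remainders determine when to stop.

The surrogate is built from a continuous positive semi-definite kernel $K$ with $K(\mathbf x,\mathbf x)\le1$. Let $\mathcal H$ be its reproducing kernel Hilbert space. For $\mathbf s\in\mathcal H^m$, let $\|\mathbf s\|_{\mathcal H}^2$ be the sum of the squared norms of the components. Let $\Pi$ be the Euclidean projection onto the ball of radius $L$ about the origin. For integers $j\ge1$ set
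$$\alpha_j\equiv\frac{2^{-j}}{L^2},\qquad d_j\equiv\min\{j,\;1+|j-j_0|\},\qquad j_0\equiv\lceil\log_2(1/\tau)\rceil .$$

---

**Algorithm 1** Computing a certified active subspace

**Input:** $\nabla f$, $\rho$, $L$, $k$, $\tau$, $\delta$, $K$

Set $\mathbf s_1\equiv0$. For $n=1,2,\dots$:

1. Draw $\mathbf x_n$ from $\rho$. Set $\mathbf g_n=\nabla f(\mathbf x_n)$ and $\mathbf p_n=\Pi(\mathbf s_n(\mathbf x_n))$.
2. Set $D_n=\mathbf g_n\mathbf g_n^T-\mathbf p_n\mathbf p_n^T$ and $S_n=\int\Pi(\mathbf s_n)\,\Pi(\mathbf s_n)^T\rho\,d\mathbf x$.
3. Set $\widehat E_n=\frac1n\sum_{t\le n}(D_t+S_t)$ and $Q_n=\sum_{t\le n}D_t^2$. Let $\widehat\mu_n$ be the average of the $k$th and $(k+1)$st eigenvalues of $\widehat E_n$.
4. For $1\le j\le n$ set
$$\ell_{n,j}=\ln\frac{100\,d_j^2\,\big(1+2\alpha_j^2\operatorname{trace}(Q_n)\big)^2}{\delta},\qquad B_{n,j}=\frac1n\Big(\alpha_jQ_n+\frac{\ell_{n,j}}{\alpha_j}I\Big).$$
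If $B_{n,j}\preceq\tau\,|\widehat E_n-\widehat\mu_nI|$ for some $j$, return the dominant subspace of $\widehat E_n$.
5. Set $\mathbf s_{n+1}=\mathbf s_n+K(\cdot,\mathbf x_n)\,(\mathbf g_n-\mathbf s_n(\mathbf x_n))$.

---

**Theorem 3.1.** *Suppose that*

1. *$f$ and $\rho$ satisfy Assumptions 1.1, and $0<\tau,\delta<1$.*
2. *$K$ is a continuous positive semi-definite kernel with $K(\mathbf x,\mathbf x)\le1$.*
3. *The numbers $A$ and $r$ satisfy one of the following:*

   (a) $A=\dfrac{\lambda_k}{\gamma\tau}$ *and* $r=\dfrac{\operatorname{trace}(E)}{\lambda_k}$;

   (b) $A\ge1+\dfrac{\|\mathbf s\|_{\mathcal H}}{L}+\dfrac{\|\nabla f-\mathbf s\|_\rho^2}{\gamma\tau}$ *for some $\mathbf s\in\mathcal H^m$, and $r=1$.*

*Then Algorithm 1 is reliable. With probability at least $1-\delta$, it returns a subspace with $\sin\theta\le\tau$ after*
$$N\le C\,\frac{L^2A}{\gamma\tau}\,\ln\frac{360\,r\,d(A)}{\delta}\tag{3.1}$$
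*samples, where $d(A)\equiv1+\min\{\log_2A,\,|\log_2(\tau A)|\}$ and $C=6\cdot10^4$.*

*Proof.* See Section A.2. □

The algorithm uses none of $A$, $r$, $\mathbf s$ and $C$, so (3.1) holds with the best admissible choice.

**Corollary 3.2.** *Let assumptions 1 and 2 of Theorem 3.1 hold.*

1. *If $\nabla f\in\mathcal H^m$, then with probability at least $1-\delta$,*
$$N\le C\,\frac{L\,(L+\|\nabla f\|_{\mathcal H})}{\gamma\,\tau}\,\ln\frac{360\,\big(1+\log_2(1+\|\nabla f\|_{\mathcal H}/L)\big)}{\delta}.$$
2. *If $\mathcal H$ is dense in $L^2(\rho)$, then for every fixed $f$ and $\delta$ the best bound (3.1) is $o(\tau^{-2})$ as $\tau\to0$.*

*Proof.* For the first claim take $\mathbf s=\nabla f$ in (b).

For the second, fix $\xi>0$ and choose $\mathbf s$ with $\|\nabla f-\mathbf s\|_\rho^2\le\xi\gamma$. Take $A=1+\|\mathbf s\|_{\mathcal H}/L+\xi/\tau$, so that $\tau A\to\xi$. Then $\tau^2$ times the bound (3.1) tends to $CL^2\gamma^{-1}\xi\ln\big(360(1+|\log_2\xi|)/\delta\big)$, which vanishes as $\xi\to0$. □

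**Example 3.3.** Let $K(\mathbf x,\mathbf y)=\exp(-\frac12\|\Gamma(\mathbf x-\mathbf y)\|_2^2)$ with $\Gamma$ nonsingular. Then $\mathcal H$ is dense in $L^2(\rho)$ [22, Theorem 4.63].

Moreover, $\|\nabla K(\cdot,\mathbf y)\|_{\mathcal H}^2=\sum_i\partial_{x_i}\partial_{y_i}K|_{\mathbf x=\mathbf y}=\|\Gamma\|_F^2$. Hence $f=\sum_lc_lK(\cdot,\mathbf y_l)$ satisfies $\|\nabla f\|_{\mathcal H}\le\|\Gamma\|_F\sum_l|c_l|$, for any number of centers and any $m$.

**Remark 3.4.** Theorem 3.1 compares with Theorem 2.1 as follows.

1. No eigenvalues are required to decide when to stop.
2. In part 1 of Corollary 3.2, both $\tau$ and $\gamma$ enter to the first power, and $\operatorname{trace}(E)/\lambda_1$ has left the logarithm.
3. A poor kernel does not affect reliability. Case (a) holds for every kernel. Its bound has the form of Theorem 2.1, with $\lambda_k$ in place of $\lambda_1$ and an extra factor $1+\log_2(\lambda_k/\gamma)$ inside the logarithm.
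4. The constant $C$ has not been optimized and is much larger than $128/3$. For moderate $\tau$, Theorem 2.1 can give the smaller number.

## 4. The least number of evaluations for a specific function.

We show that the order $\tau^{-1}$ cannot be improved (Section 4.1), and determine the constant in front of it (Section 4.2).

### 4.1. A lower bound for every function.

The next bound holds even for a method that was designed with the given $f$ in mind.

**Theorem 4.1.** *Suppose that*

1. *$f$ and $\rho$ satisfy Assumptions 1.1.*
2. *$0<\tau<1/\sqrt2$ and $0<\delta<1/4$.*
3. *$N$ is the cost of a reliable method when it is applied to $f$.*

*Set*
$$N_*\equiv\frac{L^2-\operatorname{trace}(E)}{\gamma\,\tan(2\arcsin\tau)}-1 .$$
*Then $\mathbf E[N]\ge N_*\ln\frac1{2\delta}$. Moreover, $\mathbf{Prob}[N\le n]\ge\frac12$ implies $n\ge N_*\ln\frac1{4\delta}$.*

*Proof.* See Section B.2. □

Thus, if $\operatorname{trace}(E)<L^2$, the factor $\ln(1/\delta)/(\gamma\tau)$ in Corollary 3.2 is optimal for small $\tau$ and $\delta$. Letting $L\to\infty$ shows that the gradient bound must be supplied: a method that is reliable for all $L$ at once has infinite median cost on every $f$.

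### 4.2. A matching upper bound.

Function values determine the averages of a gradient. Consequently, a deviation from a surrogate that escapes the samples can, to leading order, only add a positive semi-definite matrix to $E$. The trace of this matrix is limited by the slack $L^2-\|\nabla f\|_2^2$. Algorithm 2 exploits this by sampling in proportion to the slack of the surrogate.

We state it for $L=1$, which is achieved by dividing $f$ by $L$. It uses the grid approximation $\mathcal I_h$ of Lemma B.2, and a threshold $\tau_0<1/\sqrt2$ that is fixed in Section B.3 and depends only on $m$ and $\rho$. Set
$$R\equiv\ln^2(1/\tau),\qquad h\equiv\tau^{1/(m+1/2)},\qquad\eta\equiv\tau h^{1/4},\qquad\Omega\equiv\{\mathbf x:\|\mathbf x\|_2\le R\}.$$

---

**Algorithm 2** Verifying a surrogate

**Input:** $f$, $\nabla f$, $\rho$, $k$, $\tau$, $\delta$

1. If $\tau>\tau_0$, go to step 5. Otherwise compute $\widetilde f=\mathcal I_hf$ and $\mathbf s=\nabla\widetilde f$ on $\Omega$, and
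$$\widetilde E=\int_\Omega\mathbf s\mathbf s^T\rho\,d\mathbf x,\qquad\Delta=\int_\Omega(1-\|\mathbf s\|_2^2)\,\rho\,d\mathbf x .$$
Let $\widetilde\gamma$ be the gap between the $k$th and $(k+1)$st eigenvalues of $\widetilde E$.
2. Check that $\widetilde\gamma\ge1/R$, and that $1-\|\mathbf s\|_2^2\ge1/R$ and $\|\nabla^2\widetilde f\|_2\le R$ on $\Omega$. If not, go to step 5.
3. Set $p=2(1-1/R)\,\widetilde\gamma\tau/\Delta$. Draw $\lceil p^{-1}\ln\frac1{(1-\tau)\delta}\rceil$ independent points from the density $\pi=(1-\|\mathbf s\|_2^2)\rho/\Delta$ on $\Omega$.
4. If $|f-\widetilde f|+\|\nabla f-\mathbf s\|_2\le\eta$ at all these points, return the dominant subspace of $\widetilde E$.
5. Run Algorithm 1 with $K=0$ and failure probability $\tau\delta$.

---

**Theorem 4.2.** *Suppose that*

1. *$\rho$ is positive and continuously differentiable, it decays at least exponentially, and $\|\nabla\ln\rho\|_2$ grows at most polynomially. Gaussian densities qualify.*
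2. *$0<\tau,\delta<1$.*

*Then Algorithm 2 is reliable. Suppose in addition that*

3. *$f$ satisfies Assumptions 1.1 with $\sup\|\nabla f\|_2<L$.*
4. *$f$ has bounded continuous derivatives of orders $2,\dots,m+2$.*

*Then, for fixed $f$ and $\delta$, the cost is not random once $\tau$ is small enough, and*
$$N=(1+o(1))\,\frac{L^2-\operatorname{trace}(E)}{2\,\gamma\,\tau}\,\ln\frac1\delta\qquad\text{as }\tau\to0 .$$

*Proof.* See Section B.3. □

Since $\tan(2\arcsin\tau)=2\tau+O(\tau^3)$, the leading terms in Theorems 4.1 and 4.2 differ only in having $2\delta$ or $\delta$ in the logarithm. Their ratio tends to one as $\delta\to0$. Assumptions 3 and 4 affect the cost of Algorithm 2, but not its reliability.

## 5. Conclusions.

Under the hypotheses of [11], an active subspace can be computed and certified without knowledge of eigenvalues, from $o(\tau^{-2})$ gradients for each fixed function. Under the further hypotheses of Theorem 4.2, the optimal cost has order $\tau^{-1}$, and it is governed by the ratio $(L^2-\operatorname{trace}(E))/\gamma$.

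We do not claim a better exponent uniformly over all functions in Assumptions 1.1. The surrogate integrals require no evaluations of $f$, but they can be expensive. Theorem 4.2 is asymptotic for fixed $m$, and its grid makes Algorithm 2 impractical in high dimensions.

## Appendix A. Auxiliary results and proof of Theorem 3.1.

Section A.1 collects the tools, and Section A.2 contains the proof.

### A.1. Auxiliary results.

We need two concentration inequalities, two perturbation bounds, and a bound on the surrogate error. All are variants of known results. We prove them in the forms that we use.

The concentration inequalities rest on the following consequence of Lieb's theorem [23, Corollary 3.4.2]. For a fixed symmetric $H$ and a bounded random symmetric $X$,
$$\mathbf E[\operatorname{trace}\,e^{H+X}]\le\operatorname{trace}\,\exp\big(H+\log\mathbf E[e^X]\big)\le\operatorname{trace}\,\exp\big(H+\mathbf E[e^X]-I\big).\tag{A.1}$$

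The first lemma combines a supermartingale of the type in Wang and Ramdas [24, Theorem 4.2] with Minsker's device [18] for removing the dimension. See also [17].

**Lemma A.1.** *Let $D_t$ be an adapted sequence of symmetric matrices with conditional means $M_t$, and with $\|D_t\|_2\le1$ and $\operatorname{trace}(D_t^2)\le2$. Let $0<\alpha,\delta'\le\frac12$, $Q_n=\sum_{t\le n}D_t^2$ and $q_n=\alpha^2\operatorname{trace}(Q_n)$. With probability at least $1-\delta'$, for all $n$,*
$$\sum_{t\le n}(D_t-M_t)\preceq\alpha Q_n+\frac1\alpha\ln\left(\frac{6(1+2q_n)^2}{\delta'}\right)I .$$

*Proof.* Set $Y_n\equiv\alpha\sum_{t\le n}(D_t-M_t)-\alpha^2Q_n$ and $\phi(y)\equiv e^y-1-y\ge0$.

*Supermartingale.* From $z-z^2\le\ln(1+z)$ for $|z|\le\frac12$ we get $\exp(\alpha D_t-\alpha^2D_t^2)\preceq I+\alpha D_t$. Applying (A.1) conditionally, with $H=Y_{t-1}-\alpha M_t$, shows that $\operatorname{trace}\,e^{Y_n}$ is a supermartingale. Since $\operatorname{trace}(Y_n)+q_n$ is a martingale, $W_n\equiv\operatorname{trace}\,\phi(Y_n)-q_n$ is a supermartingale with $W_0=0$.

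*Stopping.* Fix $b\ge1$ and $a>0$, and stop at the first $n$ with $q_n>b$. The increments of $q_n$ lie in $[0,\frac12]$, so the stopped process $W_n+b+\frac12$ is nonnegative. The maximal inequality for nonnegative supermartingales gives
$$\mathbf{Prob}\big[\exists n:\ q_n\le b,\ \operatorname{trace}\,\phi(Y_n)\ge a\big]\le\frac{3b}{2a}.$$

*Union bound.* Take $b=2^i$ and $a=3\cdot4^i/\delta'$ for $i\ge0$. These probabilities sum to at most $\delta'$. The least $i$ with $q_n\le2^i$ satisfies $2^i\le1+2q_n$. So with probability at least $1-\delta'$, the largest eigenvalue $y$ of each $Y_n$ satisfies $\phi(y)<3(1+2q_n)^2/\delta'$.

If $y\ge2$, then $\phi(y)\ge e^y/2$, and thus $y\le\ln(6(1+2q_n)^2/\delta')$. If $y<2$, the same holds because $6/\delta'>e^2$. □

Next is a form of the intrinsic Chernoff inequality [23, Theorem 7.2.1].

**Lemma A.2.** *Let $X_1,\dots,X_n$ be independent with $0\preceq X_t\preceq I$, and let $M\equiv\sum_t\mathbf E[X_t]\preceq\mu I$ with $\mu>0$. Then $\sum_tX_t\preceq3\mu I$, except with probability at most $e^{-\mu}\operatorname{trace}(M)/\mu$.*

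*Proof.* We have $e^{X_t}\preceq I+2X_t$. Repeated use of (A.1), followed by convexity of the exponential, gives
$$\mathbf E\big[\operatorname{trace}(e^{\sum X_t}-I)\big]\le\operatorname{trace}(e^{2M}-I)\le(e^{2\mu}-1)\operatorname{trace}(M)/\mu .$$
Apply Markov's inequality and $(e^{2\mu}-1)/(e^{3\mu}-1)\le e^{-\mu}$. □

The following is a relative form of the Davis–Kahan $\sin2\theta$ theorem [8]. Other relative forms are in [16].

**Lemma A.3.** *Let the symmetric matrix $T$ have $k$ eigenvalues above $\mu$ and $m-k$ below $\mu$, and set $H\equiv|T-\mu I|$. If $T'$ is symmetric and $-\beta H\preceq T'-T\preceq\beta H$ with $0\le\beta<1$, then $T'$ also has $k$ eigenvalues above $\mu$ and $m-k$ below. The largest principal angle $\theta$ between the two dominant subspaces satisfies $\theta<\pi/4$ and $\sin2\theta\le\beta$.*

*Proof.* Assume $\mu=0$, and let $\mathcal U$ be the dominant subspace of $T$. The quadratic form of $T'$ is positive definite on $\mathcal U$ and negative definite on $\mathcal U^\perp$. This proves the eigenvalue count. It also shows that the dominant subspace $\mathcal U'$ of $T'$ meets $\mathcal U^\perp$ only in zero, so $\theta<\pi/2$.

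Assume $\theta>0$. The principal vectors for $\theta$ give unit vectors $\mathbf e_1\in\mathcal U$ and $\mathbf e_2\in\mathcal U^\perp$ with
$$\mathbf y\equiv\cos\theta\,\mathbf e_1+\sin\theta\,\mathbf e_2\in\mathcal U',\qquad\mathbf z\equiv-\sin\theta\,\mathbf e_1+\cos\theta\,\mathbf e_2\in\mathcal U'^\perp .$$
Set $F\equiv T'-T$ and $c\equiv\mathbf e_1^TH\mathbf e_1+\mathbf e_2^TH\mathbf e_2=\mathbf y^TH\mathbf y+\mathbf z^TH\mathbf z>0$. Since $\mathbf z^TT'\mathbf y=0$ and $\mathbf z^TT\mathbf y=-\frac c2\sin2\theta$,
$$2c\sin2\theta=4\,\mathbf z^TF\mathbf y=(\mathbf y+\mathbf z)^TF(\mathbf y+\mathbf z)-(\mathbf y-\mathbf z)^TF(\mathbf y-\mathbf z)\le2\beta c .$$
Finally, $0<\mathbf e_1^TT'\mathbf e_1-\mathbf e_2^TT'\mathbf e_2=\cos2\theta\,(\mathbf y^TT'\mathbf y-\mathbf z^TT'\mathbf z)$. The last factor is positive, so $\theta<\pi/4$. □

The next lemma says when the stopping test succeeds.

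**Lemma A.4.** *Let $0<\tau<1$, and let $\widehat E$ be symmetric with $\pm(\widehat E-E)\preceq B\preceq aI+bE$, where $a,b\ge0$ and $a+b\lambda_k\le\gamma\tau/6$. Let $\widehat\mu$ be the average of the $k$th and $(k+1)$st eigenvalues of $\widehat E$. Then $B\preceq\tau\,|\widehat E-\widehat\mu I|$.*

*Proof.* Set $H\equiv|\widehat E-\widehat\mu I|$, and note that $b\le\tau/6$. By Weyl's monotonicity theorem, the $k$th and $(k+1)$st eigenvalues of $\widehat E$ are within $\gamma/6$ of $\lambda_k$ and $\lambda_{k+1}$. Hence $\widehat\mu\le\lambda_k$ and $H\succeq\frac\gamma3I$. From $(1-b)E\preceq\widehat E+aI$ and $\widehat E\preceq\lambda_kI+H$ we get
$$B\preceq\frac{aI+b\widehat E}{1-b}\preceq\frac65\Big(\frac{\gamma\tau}6I+\frac\tau6H\Big)\preceq\frac45\,\tau H.\qquad\square$$

The last lemma rests on the classical energy estimate for the least mean squares update [4, 10].

**Lemma A.5.** *Let $L=1$. For all $n$ and all $\mathbf s\in\mathcal H^m$, the matrices in Algorithm 1 satisfy*
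$$Q_n\preceq4\sum_{t\le n}\mathbf g_t\mathbf g_t^T,\qquad\operatorname{trace}(Q_n)\le8\|\mathbf s\|_{\mathcal H}^2+16\sum_{t\le n}\|\mathbf g_t-\mathbf s(\mathbf x_t)\|_2^2 .$$

*Proof.* Fix $\mathbf v\in\mathbb R^m$ and $\sigma\in\mathcal H$. Set $\sigma_t\equiv\mathbf v^T\mathbf s_t$, $e_t\equiv\mathbf v^T\mathbf g_t-\sigma_t(\mathbf x_t)$ and $z_t\equiv\mathbf v^T\mathbf g_t-\sigma(\mathbf x_t)$. The reproducing property gives
$$\|\sigma_{t+1}-\sigma\|_{\mathcal H}^2-\|\sigma_t-\sigma\|_{\mathcal H}^2\le2e_t(z_t-e_t)+e_t^2=z_t^2-(z_t-e_t)^2 .$$
Summing over $t$ yields
$$\sum_{t\le n}\big(\sigma_t(\mathbf x_t)-\sigma(\mathbf x_t)\big)^2\le\|\sigma\|_{\mathcal H}^2+\sum_{t\le n}z_t^2 .\tag{A.2}$$

*First bound.* The vector $\mathbf p_t$ is $\mathbf s_t(\mathbf x_t)$ times a scalar in $[0,1]$. So (A.2) with $\sigma=0$ and arbitrary $\mathbf v$ gives $\sum\mathbf p_t\mathbf p_t^T\preceq\sum\mathbf g_t\mathbf g_t^T$. Combine this with
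$$D_t^2\preceq2(\mathbf g_t\mathbf g_t^T)^2+2(\mathbf p_t\mathbf p_t^T)^2\preceq2\mathbf g_t\mathbf g_t^T+2\mathbf p_t\mathbf p_t^T .$$

*Second bound.* Inequality (A.2) implies $\sum e_t^2\le2\|\sigma\|_{\mathcal H}^2+4\sum z_t^2$. Sum this over the coordinate vectors $\mathbf v$, with $\sigma=\mathbf v^T\mathbf s$. It remains to note that $D_t=\mathbf g_t(\mathbf g_t-\mathbf p_t)^T+(\mathbf g_t-\mathbf p_t)\mathbf p_t^T$, and therefore
$$\operatorname{trace}(D_t^2)\le4\|\mathbf g_t-\mathbf p_t\|_2^2\le4\|\mathbf g_t-\mathbf s_t(\mathbf x_t)\|_2^2.\qquad\square$$

### A.2. Proof of Theorem 3.1.

Dividing $f$ by $L$, we assume $L=1$, so that $\gamma\le\lambda_k\le1$. We regard all quantities in Algorithm 1 as defined for an infinite sequence of samples.

*Reliability.* The conditional mean of $D_t$ given the earlier samples is $M_t=E-S_t$. Hence $n(\widehat E_n-E)=\sum_{t\le n}(D_t-M_t)$. Also $\|D_t\|_2\le1$ and $\operatorname{trace}(D_t^2)\le\|\mathbf g_t\|_2^4+\|\mathbf p_t\|_2^4\le2$.

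Apply Lemma A.1 to $D_t$ and to $-D_t$, with $\alpha=\alpha_j$ and $\delta'=\delta/(16d_j^2)$. Since $\sum_jd_j^{-2}\le\pi^2/2-1<4$, with probability at least $1-\delta/2$,
$$\pm(\widehat E_n-E)\preceq B_{n,j}\qquad\text{for all }n\text{ and }j.\tag{A.3}$$
Suppose that (A.3) holds and the algorithm stops. Then $|\widehat E_n-\widehat\mu_nI|$ is nonsingular, because $B_{n,j}$ is positive definite. Lemma A.3 with $T=\widehat E_n$, $T'=E$ and $\beta=\tau$ gives $\sin\theta\le\sin2\theta\le\tau$.

*Choice of parameters.* Set
$$j\equiv\lceil\log_2(576A)\rceil,\qquad\alpha\equiv2^{-j},\qquad\ell\equiv4\ln\frac{30\,d_j\,r}\delta,\qquad n\equiv\Big\lceil\frac{12\,\ell}{\alpha\gamma\tau}\Big\rceil\le\frac{13\,\ell}{\alpha\gamma\tau}.$$
Then $\ell>13$, $j\le n$ and $576A\le1/\alpha<1152A$. Also $j<\log_2A+11$ and $|j-j_0|<|\log_2(\tau A)|+11$, so $d_j\le12\,d(A)$. Since $13\cdot1152\cdot4<C$, the number $n$ is at most the right-hand side of (3.1).

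We show that, except with probability $\delta/2$, there are $a_0,b\ge0$ with
$$\frac\alpha nQ_n\preceq a_0I+bE,\qquad a_0+b\lambda_k\le\frac{\gamma\tau}{12},\qquad1+2\alpha^2\operatorname{trace}(Q_n)\le3r\ell.\tag{A.4}$$

*Case (a).* Let $W\equiv(E+\lambda_kI)^{-1/2}$. Apply Lemma A.2 to $X_t=\lambda_kW\mathbf g_t\mathbf g_t^TW$ with $\mu=n\lambda_k$, for which $\operatorname{trace}(M)/\mu\le r$. Apply it also to the scalars $\|\mathbf g_t\|_2^2$ with $\mu=n\operatorname{trace}(E)$. Both values of $\mu$ exceed $\ell$, so the total failure probability is at most $2re^{-\ell}\le\delta/2$. Otherwise Lemma A.5 gives
$$Q_n\preceq12n(E+\lambda_kI),\qquad\operatorname{trace}(Q_n)\le12n\operatorname{trace}(E).$$
Now $24\alpha\lambda_k\le\gamma\tau/24$ and $\alpha^2\operatorname{trace}(Q_n)\le156\,\alpha A\,r\ell\le r\ell$. This proves (A.4) with $a_0=12\alpha\lambda_k$ and $b=12\alpha$.

*Case (b).* Set $\kappa\equiv1+\|\mathbf s\|_{\mathcal H}$ and $\varepsilon\equiv\|\nabla f-\mathbf s\|_\rho$, so that $\kappa+\varepsilon^2/(\gamma\tau)\le A$. Since $\|\mathbf s(\mathbf x)\|_2\le\|\mathbf s\|_{\mathcal H}$, the scalars $\|\mathbf g_t-\mathbf s(\mathbf x_t)\|_2^2/\kappa^2$ lie in $[0,1]$. Apply Lemma A.2 to them with $\mu=n\varepsilon^2/\kappa^2+\ell$. Except with probability $e^{-\ell}\le\delta/2$, Lemma A.5 gives
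$$\operatorname{trace}(Q_n)\le48n\varepsilon^2+56\kappa^2\ell\le48n\varepsilon^2+\kappa\,n\gamma\tau\le48A\,n\gamma\tau .$$
The middle step uses $\ell\le\alpha n\gamma\tau/12$ and $\alpha\kappa\le1/576$. Thus $\frac\alpha n\operatorname{trace}(Q_n)\le\gamma\tau/12$ and $\alpha^2\operatorname{trace}(Q_n)\le13\ell/12$. This proves (A.4) with $a_0=\gamma\tau/12$ and $b=0$.

*Stopping.* With probability at least $1-\delta$, both (A.3) and (A.4) hold. Then
$$\ell_{n,j}\le2\ln(30\,d_j\,r\,\ell)+\ln\frac1\delta\le\frac\ell2+2\ln\ell\le\ell ,$$
so $\ell_{n,j}/(\alpha n)\le\gamma\tau/12$. Lemma A.4 applies to $B_{n,j}$ with $a=a_0+\gamma\tau/12$. Hence the algorithm stops at step $n$ or earlier. □

## Appendix B. Auxiliary results and proofs of Theorems 4.1 and 4.2.

### B.1. Auxiliary results.

The first lemma hides oscillations of $f$ in thin random slabs. Oscillations of this kind are the laminates of the calculus of variations [19].

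**Lemma B.1.** *Let Assumptions 1.1 hold, and let $\|\mathbf w\|_2=1$, $0<p<1$ and $0<c<L^2-\operatorname{trace}(E)$. For all small $\epsilon>0$ there is a random, continuously differentiable function $f_\epsilon$ such that:*

1. *$\|\nabla f_\epsilon\|_2\le L$ everywhere.*
2. *For any $n$ fixed points, with probability at least $(1-p)^n$ we have $f_\epsilon=f$ near all of them.*
3. *$E_\epsilon\equiv\int\nabla f_\epsilon\nabla f_\epsilon^T\rho\,d\mathbf x$ converges in probability to $E+pc\,\mathbf w\mathbf w^T$ as $\epsilon\to0$.*

*Proof.* Write $\mathbf g\equiv\nabla f$ and $c_0\equiv L^2-\operatorname{trace}(E)=\int(L^2-\|\mathbf g\|_2^2)\rho\,d\mathbf x$. Choose $0<\nu<1$ with $\nu^2c_0>c$.

*Local profile.* Let $\|\mathbf g(\mathbf x)\|_2<L$. The numbers $t$ with $\|\mathbf g(\mathbf x)+t\mathbf w\|_2<L$ form an interval $(-b,a)$, where $a,b>0$ and $ab=L^2-\|\mathbf g(\mathbf x)\|_2^2$. The tent function $\min\{at,b(1-t)\}$ on $[0,1]$ has slopes $a$ and $-b$, and its squared derivative has integral $ab$. Shrinking it slightly and mollifying gives $\psi\in C_c^\infty(0,1)$ with
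$$\max_t\|\mathbf g(\mathbf x)+\psi'(t)\mathbf w\|_2<L,\qquad\int_0^1\psi'(t)^2dt>\nu\,(L^2-\|\mathbf g(\mathbf x)\|_2^2).\tag{B.1}$$
By continuity, the same $\psi$ satisfies (B.1) on an open ball about $\mathbf x$.

*Patching.* Finitely many such balls cover a set that carries more than the fraction $\nu$ of the integral $c_0$. After removing their boundaries, split their union into disjoint open sets, each contained in one ball. In these sets choose smooth cutoffs $0\le\chi_l\le1$ with compact supports and
$$\sum_l\int\chi_l^2\,(L^2-\|\mathbf g\|_2^2)\,\rho\,d\mathbf x>\nu c_0 .$$
With the corresponding profiles $\psi_l$, the sum $\sum_l\int\chi_l^2\rho\,d\mathbf x\int_0^1\psi_l'^2dt$ exceeds $c$. Multiply all $\chi_l$ by a common factor less than one so that it equals $c$.

*Random slabs.* Let $\xi_i$, $i\in\mathbb Z$, be independent and equal to 1 with probability $p$, and to 0 otherwise. Define
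$$f_\epsilon(\mathbf x)\equiv f(\mathbf x)+\epsilon\sum_i\xi_i\sum_l\chi_l(\mathbf x)\,\psi_l(\mathbf w^T\mathbf x/\epsilon-i).$$
With $i(\mathbf x)\equiv\lfloor\mathbf w^T\mathbf x/\epsilon\rfloor$ and $z(\mathbf x)\equiv\sum_l\chi_l(\mathbf x)\psi_l'(\mathbf w^T\mathbf x/\epsilon-i(\mathbf x))$, we have
$$\nabla f_\epsilon=\mathbf g+\xi_{i(\mathbf x)}\,z\,\mathbf w+O(\epsilon)$$
uniformly, and $\nabla f_\epsilon=\mathbf g$ outside the supports of the $\chi_l$. On these compact supports, (B.1) and convexity keep $\|\mathbf g+\xi_{i(\mathbf x)}z\mathbf w\|_2$ below $L$ by a margin that does not depend on $\epsilon$. This proves item 1. Item 2 holds because $f_\epsilon=f$ near $\mathbf x$ whenever $\xi_{i(\mathbf x)}=0$.

*Limit.* We have
$$E_\epsilon=E+\int\xi_{i(\mathbf x)}\big[z\,(\mathbf g\mathbf w^T+\mathbf w\mathbf g^T)+z^2\,\mathbf w\mathbf w^T\big]\rho\,d\mathbf x+O(\epsilon).$$
For integrable $\varphi$ and continuous 1-periodic $P$, the Riemann–Lebesgue lemma implies $\int\varphi(\mathbf x)P(\mathbf w^T\mathbf x/\epsilon)\,d\mathbf x\to\int\varphi\int_0^1P$. Since $\int_0^1\psi_l'=0$, the mean of $E_\epsilon$ tends to $E+pc\,\mathbf w\mathbf w^T$.

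The $\xi_i$ are independent. So the variance of each entry of the integral is at most a constant times the largest probability of a slab $\{i(\mathbf x)=i\}$. This tends to zero, because $\mathbf w^T\mathbf x$ has a continuous distribution function. □

The second lemma is a standard local polynomial approximation.

**Lemma B.2.** *There are a constant $c=c(m)$ and linear operators $\mathcal I_h$, $h>0$, with values in $C^\infty(\mathbb R^m)$, such that:*

1. *Near $\mathbf x$, the function $\mathcal I_hf$ depends only on the values of $f$ at points of $h\mathbb Z^m$ within distance $ch$ of $\mathbf x$.*
2. *If $\|\nabla f\|_2\le1$ everywhere, then $|f-\mathcal I_hf|\le ch$.*
3. *If $f$ has bounded continuous derivatives of order $m+2$, then the derivatives of order $i\le2$ of $f-\mathcal I_hf$ are uniformly $O(h^{m+2-i})$.*

*Proof.* Choose $\chi\in C_c^\infty(\mathbb R^m)$ whose integer translates sum to one. For $\mathbf z\in\mathbb Z^m$, let $P_{\mathbf z}$ be the tensor product polynomial that interpolates $f$ on $h(\mathbf z+\{0,\dots,m+1\}^m)$. Set $\mathcal I_hf(\mathbf x)\equiv\sum_{\mathbf z}\chi(\mathbf x/h-\mathbf z)P_{\mathbf z}(\mathbf x)$.

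This operator satisfies item 1 and reproduces polynomials of degree $m+1$. By scaling, the derivatives of order $i$ of $\mathcal I_hf$ at $\mathbf x$ are at most a constant times $h^{-i}\sup|f|$, where the supremum is over a ball of radius $O(h)$ about $\mathbf x$. Apply this to $f$ minus its Taylor polynomial at $\mathbf x$, of degree $0$ for item 2 and of degree $m+1$ for item 3. □

### B.2. Proof of Theorem 4.1.

We may assume $N_*>0$. Set $\theta_0\equiv\arcsin\tau<\pi/4$, and fix $p$ with $1/(N_*+1)<p<1$. Then there is a $c<L^2-\operatorname{trace}(E)$ with $\sigma\equiv pc>\gamma\tan2\theta_0$.

*Two alternatives.* Let $\mathbf v_i$ be orthonormal eigenvectors of $E$, and set $\mathbf w_\pm\equiv(\mathbf v_k\pm\mathbf v_{k+1})/\sqrt2$. In this basis, $E+\sigma\mathbf w_\pm\mathbf w_\pm^T$ differs from $E$ only in the block
$$\begin{pmatrix}\lambda_k+\sigma/2&\pm\sigma/2\\ \pm\sigma/2&\lambda_{k+1}+\sigma/2\end{pmatrix}.$$
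One eigenvalue of the block exceeds $\lambda_k$. The other is $\lambda_{k+1}+\frac12(\gamma+\sigma-\sqrt{\gamma^2+\sigma^2})<\lambda_k$. So the perturbed matrix has a gap at $k$, and its dominant subspace is
$$\mathcal U_\pm=\operatorname{span}\{\mathbf v_1,\dots,\mathbf v_{k-1},\ \cos\varphi\,\mathbf v_k\pm\sin\varphi\,\mathbf v_{k+1}\},\qquad\tan2\varphi=\sigma/\gamma ,$$
where $\theta_0<\varphi<\pi/4$.

The largest principal angle between $\mathcal U_+$ and $\mathcal U_-$ is $2\varphi$. The largest principal angle obeys the triangle inequality, being the angular Hausdorff distance between unit spheres. Hence every $k$-dimensional subspace makes an angle of at least $\varphi$ with $\mathcal U_+$ or with $\mathcal U_-$.

*Coupling.* Let $\mathcal A_\pm$ be the event that the method, applied to $f$, stops with a subspace at an angle of at least $\varphi$ from $\mathcal U_\pm$. Take $f_\epsilon$ from Lemma B.1 with $\mathbf w=\mathbf w_\pm$, independently of the random choices of the method.

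Given these choices, and if $N<\infty$, the runs on $f$ and $f_\epsilon$ coincide with probability at least $(1-p)^N$. With probability tending to one, $E_\epsilon$ has a gap at $k$, and its dominant subspace is at an angle less than $\varphi-\theta_0$ from $\mathcal U_\pm$. If these two events and $\mathcal A_\pm$ all occur, the method fails on $f_\epsilon$. Reliability and $\epsilon\to0$ give
$$\mathbf E\big[(1-p)^N\mathbb 1_{\mathcal A_\pm}\big]\le\delta .$$

*Conclusion.* Adding the two inequalities gives $\mathbf E[(1-p)^N]\le2\delta$. Use $1-p\ge e^{-p/(1-p)}$ and let $p$ decrease to $1/(N_*+1)$, to obtain $\mathbf E[e^{-N/N_*}]\le2\delta$. The first claim follows from Jensen's inequality. The second follows from $\mathbf E[e^{-N/N_*}]\ge e^{-n/N_*}\,\mathbf{Prob}[N\le n]$. □

### B.3. Proof of Theorem 4.2.

Let $L=1$ and $\omega\equiv\tau h^{1/8}$. We first prove reliability. In this part $f$ is any function that satisfies Assumptions 1.1, and all $o(\cdot)$ terms are uniform in $f$.

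Step 5 errs with probability at most $\tau\delta$. So it suffices to bound the probability of an error in step 4 by $(1-\tau)\delta$, assuming that the checks in step 2 succeed.

*The undetected set.* Set $u\equiv f-\widetilde f$ and $\mathcal B\equiv\{\mathbf x\in\Omega:|u|+\|\nabla u\|_2>\eta\}$. This set is not random. If $\int_{\mathcal B}\pi\,d\mathbf x>p$, then all samples miss $\mathcal B$ with probability at most $(1-\tau)\delta$.

It remains to show that the subspace in step 4 is accurate whenever $\int_{\mathcal B}\pi\,d\mathbf x\le p$. In that case, by step 2 and $\widetilde\gamma\le1$,
$$\int_{\mathcal B}(1-\|\mathbf s\|_2^2)\rho\,d\mathbf x\le p\Delta,\qquad\int_{\mathcal B}\rho\,d\mathbf x\le Rp\Delta\le2R\tau.\tag{B.2}$$

*Decomposition.* On $\Omega$ we have $\nabla f=\mathbf s+\nabla u$. Therefore $E=\widetilde E+P+F+F^T+Z$, where
$$P\equiv\int_\Omega\nabla u\,\nabla u^T\rho\,d\mathbf x,\qquad F\equiv\int_\Omega\nabla u\,\mathbf s^T\rho\,d\mathbf x,\qquad Z\equiv\int_{\mathbb R^m\setminus\Omega}\nabla f\,\nabla f^T\rho\,d\mathbf x .$$
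Because $\rho$ decays exponentially and $R=\ln^2(1/\tau)$, the norm of $Z$ vanishes faster than any power of $\tau$.

*The cross term.* Integration by parts, with outer normal $\mathbf n$, gives
$$F=\int_{\partial\Omega}u\,\mathbf n\,\mathbf s^T\rho\,dS-\int_\Omega u\,\big(\nabla^2\widetilde f+(\nabla\ln\rho)\,\mathbf s^T\big)\rho\,d\mathbf x .$$
Lemma B.2 gives $|u|\le ch$, so the boundary term also vanishes faster than any power of $\tau$. The matrix in parentheses is bounded on $\Omega$ by a polynomial in $R$. By (B.2), $\int_\Omega|u|\rho\,d\mathbf x\le\eta+2chR\tau$. Hence $\|F\|_2=o(\omega)$.

*The semi-definite term.* We have $\|\nabla u\|_2^2=\|\nabla f\|_2^2-\|\mathbf s\|_2^2-2\mathbf s^T\nabla u$. The difference $\|\nabla f\|_2^2-\|\mathbf s\|_2^2$ is at most $1-\|\mathbf s\|_2^2$ on $\mathcal B$, and at most $2\eta$ on $\Omega\setminus\mathcal B$. So (B.2) gives
$$\operatorname{trace}(P)\le p\Delta+2\eta+2m\|F\|_2=p\Delta+o(\omega).$$

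*The angle.* Since $P$ is positive semi-definite, a shift by a multiple of $I$ halves the bound on its norm; compare [21]. For small $\tau$,
$$\big\|E-\tfrac12p\Delta I-\widetilde E\big\|_2\le\tfrac12p\Delta+\omega .$$
Apply Lemma A.3 with $T=\widetilde E$, $T'=E-\frac12p\Delta I$, $\mu$ the midpoint of the gap of $\widetilde E$, and
$$\beta=\frac{p\Delta+2\omega}{\widetilde\gamma}\le2\tau\Big(1-\frac1R+Rh^{1/8}\Big)\le2\tau\sqrt{1-\tau^2}=\sin(2\arcsin\tau).$$
Choose $\tau_0<1/\sqrt2$ so that $R>1$ and the last two displays hold for all $\tau\le\tau_0$. This choice depends only on $m$ and $\rho$. Since $\theta<\pi/4$, we get $\sin\theta\le\tau$. Thus Algorithm 2 is reliable.

*Cost.* Now fix $f$ that satisfies assumptions 3 and 4. By Lemma B.2,
$$|u|+\|\nabla u\|_2=O(h^{m+1})=O(\tau h^{1/2})=o(\eta),$$
and $\nabla^2\widetilde f$ remains bounded. It follows that $\widetilde E\to E$, $\widetilde\gamma\to\gamma$ and $\Delta\to1-\operatorname{trace}(E)>0$. Also $\sup_\Omega\|\mathbf s\|_2$ stays below a constant less than one. So for small $\tau$, every check succeeds with certainty.

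Step 1 uses $O((R/h)^m)=O(R^mh^{1/2}/\tau)=o(1/\tau)$ points. Step 3 uses
$$(1+o(1))\,\frac{1-\operatorname{trace}(E)}{2\gamma\tau}\,\ln\frac1\delta$$
points. Undoing the scaling by $L$ completes the proof. □
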